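\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\bb}{\mathbf b}
\newcommand{\Pe}{\mathrm{Pe}}
\newcommand{\os}{\omega^*}
\newcommand{\amin}{a_{\min}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}

\title{The critical eigenvalue tolerance of MS-GFEM preconditioning\\
for divergence-free convection-diffusion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the eigenvalue tolerance $\tau$ has to be in the two-level restricted additive Schwarz method of Holbach, Bastian and Scheichl, whose coarse space comes from the multiscale spectral generalized finite element method (MS-GFEM). We work in the continuous setting with divergence-free velocities. The known bound for the contraction factor is of order $(1+\Pe)^2\sqrt\tau$, where $\Pe$ is the subdomain P\'eclet number. We lower the exponent to $3/2$, with a constant that is independent of the diffusion contrast, and prove that no such bound has a smaller exponent. On uniform Cartesian decompositions in two and three dimensions, the spectral radius attains the new bound up to a constant, for all but countably many tolerances between the orders $\Pe^{-3}$ and $\Pe^{-1}$. The examples have smooth velocities and a two-valued diffusion coefficient of sufficiently high contrast. The largest tolerance that guarantees convergence is therefore of order $\Pe^{-3}$. Beyond it the preconditioner can be singular, so that Krylov acceleration does not help.

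For constant diffusion on a square with at least $3\times3$ subdomains, we also show that every tolerance outside a countable set gives a singular preconditioner for some smooth divergence-free velocity.
\end{abstract}

\section{Introduction}

The transport of heat or of a solute by an incompressible flow leads to a convection-diffusion equation. In porous media and composite materials, the diffusion coefficient may vary over many orders of magnitude, and convection often dominates wherever diffusion is weak. The problem remains coercive, but it is far from symmetric, and Galerkin approximations in coarse spaces are prone to instability \cite{RST}. This also concerns iterative solvers, since a two-level method typically computes such an approximation in every step.

For symmetric problems, coarse spaces built from local eigenfunctions make Schwarz methods insensitive to the coefficient \cite{GE,GenEO}. The user prescribes a tolerance, the eigenproblems select the coarse basis, and the tolerance controls the rate of convergence. Extensions to non-self-adjoint problems are analyzed in \cite{BDGMS}. Nataf and Parolin \cite{NP} give an abstract estimate in which the tolerance is multiplied by a stability constant of the coarse projection. Ciaramella and Vanzan \cite{CV} point out that an unsuitable coarse space can cause a two-level iteration to diverge.

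The multiscale spectral generalized finite element method (MS-GFEM) \cite{BL,MSD,Ma} poses the eigenproblems on spaces of local solutions, which makes the eigenvalues decay rapidly. For pure diffusion in dimension $d$, the rate $\exp(-cn^{1/(d-1)})$ conjectured in \cite{Ma} has recently been proved \cite{Jin,HMP}. Such results say how many eigenfunctions a given tolerance $\tau$ costs. They do not say which tolerance is needed. In the symmetric case, Strehlow, Ma and Scheichl \cite{SMS} showed that the associated restricted additive Schwarz iteration contracts with the factor $\sqrt{\kappa\kappa^*\tau}$, where $\kappa$ and $\kappa^*$ count overlapping subdomains.

Holbach, Bastian and Scheichl \cite{HBS} carried this method over to convection-diffusion. For divergence-free velocities, their Corollary~3.9 bounds the contraction factor by
\begin{equation}\label{eq:old}
 (1+C\,\Pe)^2\sqrt{\kappa\kappa^*\tau},
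\end{equation}
where $\Pe$ is the P\'eclet number of the subdomains. This guarantees convergence for $\tau\lesssim\Pe^{-4}$. In their experiments, however, tolerances between $0.5$ and $2$ work well up to very large P\'eclet numbers. One might therefore suspect that the first factor in \eqref{eq:old} is an artifact of the analysis. We are not aware of an earlier improvement of \eqref{eq:old}, or of a lower bound for this method. We show that the exponent can be reduced by exactly $1/2$.

All of our results concern the continuous method and divergence-free velocities. They are:
\begin{enumerate}
\item the bound $C(1+\Pe)^{3/2}\sqrt{\kappa\kappa^*\tau}$ for general decompositions, with $C$ independent of the diffusion contrast (Theorem~\ref{th:upper});
\item examples of high contrast, on uniform Cartesian decompositions in two and three dimensions, in which the error operator has any prescribed real eigenvalue $\mu$ with $1\le|\mu|\le c\,\Pe^{3/2}\sqrt\tau$, provided that $\Pe$ is large and $\tau\le c/\Pe$ avoids a countable set (Theorem~\ref{th:sharp}). Hence the critical tolerance is of order $\Pe^{-3}$ (Corollary~\ref{co:crit}); and
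\item examples with constant diffusion, on a square with at least $3\times3$ subdomains, in which the preconditioner is singular, for any given tolerance outside a countable set (Theorem~\ref{th:const}).
\end{enumerate}
The lower bounds rest on one observation. A small eddy at a cross point of the decomposition hardly changes the local solutions, but it changes the coarse matrix in proportion to its strength. A few eddies thus allow us to tune the coarse problem. The auxiliary tools are classical: truncation in the manner of Stampacchia \cite{St}, energy decay of Saint-Venant type, the passage to perfect conductors (see, e.g., \cite{CEG}), and the continuity of spectral projections \cite{Kato}.

Section~\ref{sec:model} fixes the setting. Section~\ref{sec:method} recalls the method and proves the upper bound. Eddies are studied in Section~\ref{sec:eddy} and are used for the two lower bounds in Sections~\ref{sec:sharp} and~\ref{sec:const}.

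\section{Governing equations}\label{sec:model}

Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain with outer normal $\nu$. Its boundary consists of a Dirichlet part $\Gamma_D$ of positive measure and an outflow part $\Gamma_O$. We study
\[
 \dv(-A\nabla u+\bb u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\Gamma_D,\qquad A\nabla u\cdot\nu=0\ \text{ on }\Gamma_O .
\]
The tensor $A$ is bounded, measurable and symmetric with $A\ge\amin>0$. The velocity $\bb\in W^{1,\infty}$ satisfies $\dv\bb=0$, and $\bb\cdot\nu\ge0$ on $\Gamma_O$. We put $\beta=\|\bb\|_{L^\infty}$.

For $\omega\subset\Omega$, let $H^1_D(\omega)$ consist of the functions in $H^1(\omega)$ that vanish on $\Gamma_D\cap\partial\omega$. Let $H^1_{D,0}(\omega)$ consist of those that also vanish on $\Omega\cap\partial\omega$; they are extended by zero when needed. We write $a(u,v)=\int A\nabla u\cdot\nabla v$, $\|v\|_a=a(v,v)^{1/2}$ and $|v|_1=\|\nabla v\|_{L^2}$. Integrals extend over the domain of the functions involved unless a set is indicated. For $u\in H^1(\omega)$ and $v\in H^1_{D,0}(\omega)$, the bilinear form of the problem is
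\begin{equation}\label{eq:B}
 B(u,v)=a(u,v)-\int u\,\bb\cdot\nabla v+\int_{\Gamma_O}uv\,\bb\cdot\nu=a(u,v)+\int v\,\bb\cdot\nabla u .
\end{equation}
It satisfies
\begin{equation}\label{eq:coer}
 B(v,v)=\|v\|_a^2+\frac12\int_{\Gamma_O}v^2\,\bb\cdot\nu .
\end{equation}
All global, local and coarse problems below are therefore well posed. Testing with $(u-k)_+$ shows that local solutions obey the maximum principle.

If $\chi$ is Lipschitz and $B(w,\chi v)=0$, then the product rule gives
\begin{equation}\label{eq:prod}
 B(\chi w,v)=\int A\nabla\chi\cdot(w\nabla v-v\nabla w)+\int wv\,\bb\cdot\nabla\chi .
\end{equation}
For $v=\chi w\in H^1_0$, $A=I$ and $\bb\cdot\nabla\chi=0$, this is the Caccioppoli identity
\begin{equation}\label{eq:cac}
 |\chi w|_1^2=\int w^2|\nabla\chi|^2 .
\end{equation}

\section{Iterative MS-GFEM for convection-diffusion problems}\label{sec:method}

We recall the method of \cite{HBS}. Let $\{\omega_j\}$ be a finite open cover of $\Omega$, and let $\{\chi_j\}$ be a nonnegative Lipschitz partition of unity with $\chi_j=0$ on $\Omega\setminus\omega_j$. The oversampling domains $\os_j$, with $\omega_j\subset\os_j\subset\Omega$, are connected Lipschitz domains. No point lies in more than $\kappa$ of the $\omega_j$ or in more than $\kappa^*$ of the $\os_j$. We set
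\[
 \Pe=\frac{\beta}{\amin}\max_j\diam\os_j .
\]
The shapes of the domains enter through a constant $C_0$ such that, after scaling $\os_j$ to unit diameter,
\begin{equation}\label{eq:shape}
 \|v-c_v\|_{L^4(\os_j)}+\|v-c_v\|_{L^2(\partial\os_j)}\le C_0|v|_1\qquad\text{for all }v\in H^1_D(\os_j).
\end{equation}
Here $c_v$ is a suitable constant function in $H^1_D(\os_j)$, and $c_v=0$ if $v\in H^1_{D,0}(\os_j)$.

Define $\pi_jv\in H^1_{D,0}(\os_j)$ by $B(\pi_jv,y)=B(v,y)$ for all $y\in H^1_{D,0}(\os_j)$. Then $E_jv=v|_{\os_j}-\pi_jv$ lies in the $B$-harmonic space
\[
 H_B(\os_j)=\{w\in H^1_D(\os_j): B(w,y)=0\text{ for all }y\in H^1_{D,0}(\os_j)\}.
\]
The local eigenproblem asks for $\lambda\in[0,\infty]$ and $\varphi\in H_B(\os_j)$ with
\begin{equation}\label{eq:evp}
 a(\chi_j\varphi,\chi_jw)=\lambda\,a(\varphi,w)\qquad\text{for all }w\in H_B(\os_j).
\end{equation}
Nonzero constants, if present, have $\lambda=\infty$. By \eqref{eq:prod} and Rellich's theorem, multiplication by $\chi_j$ is compact on $H_B(\os_j)$. Hence the eigenvalues $\lambda_{j,1}\ge\lambda_{j,2}\ge\dots$ can accumulate only at zero.

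Given a \emph{tolerance} $\tau>0$, called $\lambda_{\max}$ in \cite{HBS}, let $S_j$ be spanned by the eigenfunctions with $\lambda>\tau$. The spectral projection $\Pi_j$ onto $S_j$ satisfies
\begin{equation}\label{eq:local}
 \|\chi_j(I-\Pi_j)w\|_a\le\sqrt\tau\,\|w\|_a\qquad\text{for all }w\in H_B(\os_j).
\end{equation}
The coarse space is $S=\sum_j\chi_jS_j$. The coarse projection $\pi_Sv\in S$ is defined by $B(\pi_Sv,s)=B(v,s)$ for all $s\in S$. One step of the MS-GFEM iteration multiplies the error by
\[
 T=(I-\pi_S)E,\qquad E=\sum_j\chi_jE_j ,
\]
and $G=I-T$ is the preconditioned operator. Since $I-\pi_S$ annihilates $S$, we can write, as in \cite{NP},
\begin{equation}\label{eq:R}
 T=(I-\pi_S)R,\qquad R=\sum_j\chi_j(I-\Pi_j)E_j .
\end{equation}

\begin{remark}\label{rm:sing}
Suppose that $Gz=0$ for some $z\ne0$, and consider the problem whose solution is $z$. For the initial guess zero, the preconditioned residual vanishes. Neither the MS-GFEM iteration nor any Krylov method for the left-preconditioned system moves away from that guess. We then call the preconditioner \emph{singular}.
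\end{remark}

Each of the two factors in \eqref{eq:R} costs a power of $\Pe$. By \eqref{eq:B} and \eqref{eq:coer},
\[
 |B(u,v)|\le\|u\|_*\,B(v,v)^{1/2},\qquad
 \|u\|_*=\|u\|_a+\beta\amin^{-1/2}\|u\|_{L^2}+\sqrt{2\beta}\,\|u\|_{L^2(\Gamma_O)} .
\]
Testing the definitions of the projections with the projections themselves gives
\begin{equation}\label{eq:crude}
 \|\pi_Su\|_a\le\|u\|_*,\qquad \|\pi_ju\|_a\le\|u|_{\os_j}\|_* .
\end{equation}
Both estimates lose a full power of $\Pe$. For the local problems, half a power suffices.

\begin{lemma}[Stability of the harmonic extension]\label{le:ext}
There is a constant $C$, depending only on $C_0$, such that
\[
 \|E_jv\|_a\le C(1+\Pe)^{1/2}\|v\|_a\qquad\text{for all }v\in H^1_D(\os_j).
\]
\end{lemma}

\begin{proof}
By scaling we may take $\diam\os_j=\amin=1$, so that $\beta\le\Pe$. Since $E_j$ preserves constants, we may also assume $c_v=0$ and $\|v\|_a=1$. Let $n\ge0$ be the least integer with $2^n\ge1+\Pe$, and let $v^{[k]}$ be the truncation of $v$ to $[-2^k,2^k]$. We split $v$ into
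\[
 v_0=v^{[0]},\qquad v_k=v^{[k]}-v^{[k-1]}\quad(1\le k\le n),\qquad v_\infty=v-v^{[n]} .
\]
The gradients of these pieces live on disjoint sets, so $\sum_k\|v_k\|_a^2\le1$. By \eqref{eq:shape} and Chebyshev's inequality, the set belonging to $v_k$ has measure at most $C2^{-4k}$. Hence $\|\nabla v_k\|_{L^1}\le C2^{-2k}$.

Let $y_k=\pi_jv_k$ for $0\le k\le n$. The maximum principle gives $|E_jv_k|\le2^k$, and thus $|y_k|\le2^{k+1}$. The last expression in \eqref{eq:B} now yields
\[
 \|y_k\|_a^2\le B(v_k,y_k)\le\|v_k\|_a\|y_k\|_a+C\,\Pe\,2^{-k}.
\]
Therefore
\[
 \sum_{k=0}^n\|y_k\|_a\le\sum_{k=0}^n\big(\|v_k\|_a+C\,\Pe^{1/2}2^{-k/2}\big)\le\sqrt{n+1}+C\,\Pe^{1/2}\le C(1+\Pe)^{1/2}.
\]
The remaining piece satisfies $|v_\infty|\le\min(|v|,2^{-n}v^2)$. By \eqref{eq:crude} and \eqref{eq:shape},
\[
 \|\pi_jv_\infty\|_a\le1+C\,\Pe\,2^{-n}+C\,\Pe^{1/2}\le C(1+\Pe)^{1/2}.\qedhere
\]
\end{proof}

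\begin{theorem}[Improved contraction estimate]\label{th:upper}
There is a constant $C$, depending only on $C_0$, such that
\begin{equation}\label{eq:upper}
 \|R\|_a\le C(1+\Pe)^{1/2}\sqrt{\kappa\kappa^*\tau},\qquad
 \|T\|_a\le C(1+\Pe)^{3/2}\sqrt{\kappa\kappa^*\tau}.
\end{equation}
\end{theorem}

\begin{proof}
Put $r_j=\chi_j(I-\Pi_j)E_jv\in H^1_{D,0}(\os_j)$. By \eqref{eq:local} and Lemma~\ref{le:ext},
\[
 \sum_j\|r_j\|_a^2\le C(1+\Pe)\kappa^*\tau\|v\|_a^2 .
\]
At most $\kappa$ of the $r_j$ overlap, which proves the first estimate. By \eqref{eq:shape} we have $\|r_j\|_*\le C(1+\Pe)\|r_j\|_a$. Hence \eqref{eq:R} and \eqref{eq:crude} give
\[
 \|Tv\|_a\le2\|Rv\|_*\le C(1+\Pe)\Big(\kappa\sum_j\|r_j\|_a^2\Big)^{1/2}.\qedhere
\]
\end{proof}

\section{Small eddies}\label{sec:eddy}

Fix distinct points $p_1,\dots,p_n$ and a smooth function $\psi$ with compact support in the unit ball and $\int\psi=1$. For $\varepsilon>0$ and $t\in\R^n$, define
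\begin{equation}\label{eq:eddy}
 \psi_m(x)=\varepsilon^{-d}\psi\Big(\frac{x-p_m}{\varepsilon}\Big),\qquad
 \bb_t=\sum_{m=1}^nt_m\big(-\partial_2\psi_m\,e_1+\partial_1\psi_m\,e_2\big).
\end{equation}
This field is smooth and divergence-free. We write $\{f,f'\}=\partial_1f\,\partial_2f'-\partial_2f\,\partial_1f'$.

Let $U$ be a bounded Lipschitz domain whose boundary contains none of the $p_m$, and let $u\in H^1(U)$ solve $-\Delta u+\bb_t\cdot\nabla u=0$. We denote by $\bar u$ the harmonic function with the same boundary values. Let $L$ be a bound for $|\bar u|+|\nabla\bar u|$ on fixed disjoint balls around the points $p_m\in U$. Finally, $\theta_m$ is a cutoff that equals one on the ball $B_\varepsilon(p_m)$, vanishes outside $B_{2\varepsilon}(p_m)$, and satisfies $|\nabla\theta_m|\le C/\varepsilon$.

\begin{lemma}[Effect on local solutions]\label{le:inv}
For small $\varepsilon$ and all $p_m\in U$,
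\[
 |u-\bar u|_1\le CL\varepsilon^{d/2},\qquad \sup_{B_{2\varepsilon}(p_m)}|u-\bar u(p_m)|\le CL\varepsilon^{1/2},
\]
where $C$ is independent of $\varepsilon$, $t$ and $u$.
\end{lemma}

\begin{proof}
The function $\tilde u=\bar u-\sum_{p_m\in U}\theta_m(\bar u-\bar u(p_m))$ is constant on each eddy, and $|\bar u-\tilde u|_1\le CL\varepsilon^{d/2}$. For $y=u-\tilde u\in H^1_0(U)$ we obtain
\[
 |y|_1^2=-B(\tilde u,y)=-a(\tilde u,y)=a(\bar u-\tilde u,y),
\]
which proves the first estimate. The difference $u-\bar u$ is harmonic for $\varepsilon<|x-p_m|<3\varepsilon$. On the sphere of radius $2\varepsilon$, the mean value property and Sobolev's inequality bound it by $C\varepsilon^{-d/4}\|u-\bar u\|_{L^4}\le CL\varepsilon^{d/4}$. The maximum principle for $u-\bar u(p_m)$ gives the second estimate.
\end{proof}

By \eqref{eq:prod}, convection enters the coarse matrix through the following integrals.

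\begin{lemma}[Effect on the coarse matrix]\label{le:vis}
Let $u$ and $v$ be as above, on possibly different domains that contain $p_m$. Let $\chi,\chi'$ be of class $C^1$ near $p_m$. Then
\[
 \int_{B_\varepsilon(p_m)}uv\chi'\,\bb_t\cdot\nabla\chi
 =t_m\big(\bar u\,\bar v\,\{\chi,\chi'\}\big)(p_m)+o(1)\,L^2(1+|t_m|)
\]
as $\varepsilon\to0$, uniformly in $t$, $u$ and $v$.
\end{lemma}

\begin{proof}
Split $\chi'$ into $\chi'-\chi'(p_m)$ and the constant $\chi'(p_m)$. Integration by parts and scaling give
\[
 \int_{B_\varepsilon(p_m)}(\chi'-\chi'(p_m))\,\bb_t\cdot\nabla\chi=t_m\int\psi_m\{\chi,\chi'\},\qquad
 \int_{B_\varepsilon(p_m)}|\chi'-\chi'(p_m)|\,|\bb_t|\le C|t_m| .
\]
By Lemma~\ref{le:inv}, the first part thus contributes the stated main term, with an error $o(1)L^2|t_m|$.

For the constant part, put $F=\theta_m(\chi-\chi(p_m))$, so that $|F|+|\nabla F|\le C$. The equations for $u$ and $v$ give
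\[
 \int_{B_\varepsilon(p_m)}uv\,\bb_t\cdot\nabla\chi=-\int F\,\bb_t\cdot\nabla(uv)=a(u,Fv)+a(v,Fu).
\]
By Lemma~\ref{le:inv}, this is $O(L^2\varepsilon^d)$.
\end{proof}

\section{Sharpness with respect to the P\'eclet number}\label{sec:sharp}

From now on, $\Omega=(0,1)^d$ and $\Gamma_D=\partial\Omega$. A \emph{Cartesian decomposition} is obtained by dividing $\Omega$ into $N^d$ cubes of side $H=1/N$, with $N\ge2$. Enlarging each cube within $\Omega$ by $\delta$ and by $\delta^*$ in every coordinate direction gives $\omega_j$ and $\os_j$, where $0<\delta<\delta^*\le H/3$. The $\chi_j$ are tensor products of the one-dimensional partition of unity that is linear across each overlap. In this section, $c$ and $C$ depend only on the decomposition.

The example contains a highly conducting bar, separated by a thin gap from a highly conducting background. A fast loop carries boundary values of one subdomain to the bar. The resulting local solution has so much energy in the oversampling region that \eqref{eq:evp} discards it. Two eddies then make the coarse solve amplify it. We first analyze perfect conductors and then pass to finite contrast.

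\subsection{Model setup}

Choose an interior vertex of the partition if $d=2$, or the midpoint of an interior edge parallel to $e_3$ if $d=3$. Rescale lengths so that $\delta^*-\delta=8$, and put $\rho=2\delta$. Rescaling the velocity accordingly leaves $T$ and $\Pe$ unchanged. After a translation, the chosen point is $(\rho/2,-\rho/2)$, with $x_3=0$ if $d=3$. The four adjacent subdomains are locally
\begin{align*}
 \omega_1&=\{x_1>0,\ x_2>-\rho\},&\omega_2&=\{x_1>0,\ x_2<0\},\\
 \omega_3&=\{x_1<\rho,\ x_2<0\},&\omega_4&=\{x_1<\rho,\ x_2>-\rho\}.
\end{align*}
Define, as in Figure~\ref{fig},
\begin{align*}
 W&=[-9,-1]\times[2,4],\\
 U_1&=\big((-3,-2)\times(0,2)\big)\cup\big((-3,\rho)\times(-\rho,1)\big),\\
 U_2&=\big((-6,-2)\times(4,7)\big)\cup\big((-6,\rho+4)\times(5,7)\big)\cup\big((\rho+1,\rho+4)\times(5,10)\big).
\end{align*}
If $d=3$, multiply $W$ by $[-2,2]$ and the $U_i$ by $(-1,1)$. For small $g>0$, let $W_g$ be the open box obtained by enlarging $W$ by $g$ in every direction. Put
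\[
 O=(W_g\setminus W)\cup U_1\cup U_2,\qquad K=\Omega\setminus\overline{O\cup W},\qquad
 A=\begin{cases}I&\text{in }O,\\ \alpha I&\text{in }K\cup W,\end{cases}
\]
with $\alpha\ge1$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.34]
\fill[black!15] (-11,-4.5) rectangle (9,11);
\fill[white] (-9.25,1.75) rectangle (-0.75,4.25);
\fill[white] (-3,0) rectangle (-2,2);
\fill[white] (-3,-3) rectangle (3,1);
\fill[white] (-6,4) rectangle (-2,7);
\fill[white] (-6,5) rectangle (7,7);
\fill[white] (4,5) rectangle (7,10);
\fill[black!40] (-9,2) rectangle (-1,4);
\draw[dashed] (-8,-4.5)--(-8,11) (-11,8)--(9,8);
\draw[dotted] (0,-3) rectangle (3,0);
\draw[thick,rounded corners=3pt] (-5,3)--(-5,6.5)--(5,6.5)--(5,9)--(6,9)--(6,5.5)--(-3,5.5)--(-3,3)--cycle;
\fill (1,-1) circle (.16) (2,-2) circle (.16);
\node at (-6.6,3) {$W$}; \node at (-1.5,-1.3) {$U_1$};
\node at (2.9,9.4) {$U_2$}; \node at (6,1) {$K$};
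\node[right] at (9,8) {$x_2=8$}; \node[below] at (-8,-4.5) {$x_1=-8$};
\end{tikzpicture}
\caption{The set $O$ (white), the conductors (grey), the loop in $U_2\cup W$ and the two eddies. The four subdomains overlap in the dotted square. Dashed lines are oversampling boundaries.}
\label{fig}
\end{figure}

Since $\delta^*\le H/3$, the set $O\cup W$ meets only the oversampling domains $\os_1,\dots,\os_4$. It is compactly contained in $\os_4$. It crosses $\partial\os_1$ only in $W_g\cap\{x_1=-8\}$, it crosses $\partial\os_3$ only in $\Sigma=U_2\cap\{x_2=8\}$, and it crosses $\partial\os_2$ in both places. Moreover,
\begin{equation}\label{eq:chi}
 \chi_4=1\ \text{ on }W_g,\qquad \chi_1=1\ \text{ on }\Sigma,\qquad \chi_2=\chi_3=0\ \text{ on }U_2 .
\end{equation}

The velocity is
\[
 \bb=P\,\bb_{\mathrm{loop}}+\bb_t,\qquad t\in\R^2,\quad|t|\le P .
\]
Here $\bb_{\mathrm{loop}}$ is a fixed mollification of the unit tangent measure of the closed curve in Figure~\ref{fig}. It is smooth, divergence-free and compactly supported in the interior of $U_2\cup W$. In $U_2\cap\{x_2<8\}$, its support consists of two separated branches. One carries unit flux from $W$ to $\Sigma$, and the other carries it back.

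The field $\bb_t$ is given by \eqref{eq:eddy} with two points in the common overlap. There, with $X=x_1/\rho$ and $Y=1+x_2/\rho$, we have $\chi_1=XY$, $\chi_2=X(1-Y)$ and $\chi_3=(1-X)(1-Y)$. Hence
\[
 \{\chi_2,\chi_1\}=X/\rho^2,\qquad\{\chi_3,\chi_1\}=(Y-X)/\rho^2 .
\]
We place $p_1$ and $p_2$ at $(X,Y)=(\frac13,\frac23)$ and $(\frac23,\frac13)$, with $x_3=0$ if $d=3$. Then
\[
 \mathbf C=\big(\{\chi_j,\chi_1\}(p_m)\big)_{j=2,3;\ m=1,2}
\]
is invertible. The radius $\varepsilon$ will be fixed in terms of the decomposition alone, so that $\Pe\le CP$. Throughout, $P$ is sufficiently large and $g\le1/P$.

\subsection{The reduced problem}

Let $K_j$ be the component of $K\cap\os_j$ that contains $K\cap\omega_j$. There is a second component only for $d=j=2$, at the corner $(-8,8)$. The spaces for perfect conductors are
\begin{align*}
 V&=\{v\in H^1_0(\Omega): v=0\text{ on }K,\ v\text{ is constant on }W\},\\
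 V_j&=\{v\in H^1_D(\os_j): v=0\text{ on }K_j,\ \nabla v=0\text{ on }(K\cup W)\cap\os_j\},\qquad
 V_j^0=V_j\cap H^1_0(\os_j).
\end{align*}
We write $v_W$ for the value of $v$ on $W$. On these spaces, $a$ and $B$ do not depend on $\alpha$, and $\|\cdot\|_a=|\cdot|_1$. Restriction maps $V$ into $V_j$. Extension by zero maps $V_j^0$ into $V$, and $\chi_jV_j\subset V$ by \eqref{eq:chi}.

The construction of Section~\ref{sec:method} can therefore be carried out in these spaces. We call the result the \emph{reduced method}. In this subsection, $E_j$, $\pi_j$, $\lambda_{j,k}$, $S$, $E$ and $T$ refer to it, and $V_j^B\subset V_j$ denotes its $B$-harmonic spaces. For $j\notin\{1,2,3\}$ we have $V_j=V_j^0$, and so $V_j^B=\{0\}$.

Let $\Phi^0,\Phi\in V$ equal one on $W$ and solve $\Delta\Phi^0=0$ and $-\Delta\Phi+\bb\cdot\nabla\Phi=0$ in $O$. Both take values in $[0,1]$. With $\gamma_0=|\Phi^0|_1^2$ and $\gamma=|\Phi|_1^2$,
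\begin{equation}\label{eq:cap}
 a(\Phi^0,v)=\gamma_0v_W,\qquad B(\Phi,v)=\gamma v_W\qquad\text{for all }v\in V .
\end{equation}
Functions in $V_1^0$ and $V_2^0$ vanish on $W$. Hence the restrictions of $\Phi$ belong to $V_1^B$ and $V_2^B$.

We now fix $\varepsilon$ by applying Section~\ref{sec:eddy} to $\Phi$ on $U_1$. The boundary values of $\bar\Phi$ lie in $[0,1]$ and equal one on the face shared with $W$. Thus $L\le C$ and $c_*\le\bar\Phi(p_m)^2\le1$, where $C$ and $c_*>0$ do not depend on $\varepsilon$, $t$, $P$ or $g$. Let $\mathbf D(t)=\operatorname{diag}(\bar\Phi(p_m)^2)$. Choose $c_0>0$ such that $|\mathbf C\mathbf Dt|\ge c_0|t|$ for every diagonal matrix $\mathbf D$ with entries in $[c_*,1]$. By \eqref{eq:prod} and \eqref{eq:chi},
\[
 B(\chi_j\Phi,\chi_1\Phi)=\int\Phi^2\,\nabla\chi_j\cdot\nabla\chi_1+\int\Phi^2\chi_1\,\bb_t\cdot\nabla\chi_j,\qquad j=2,3 .
\]
By Lemmas~\ref{le:inv} and~\ref{le:vis}, we can fix $\varepsilon$ so small that $\Phi\ge c$ on both eddies and
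\begin{equation}\label{eq:tune}
 \Big|\big(B(\chi_j\Phi,\chi_1\Phi)\big)_{j=2,3}-\mathbf C\mathbf D(t)t\Big|\le\frac{c_0}2|t|+C .
\end{equation}

\begin{lemma}[Potential of the bar]\label{le:pot}
We have $|\Phi-\Phi^0|_1\le C$ and $c/g\le\gamma_0\le\gamma\le C/g$. Moreover, $c\le|\chi_j\Phi|_1\le C$ for $j=1,2,3$.
\end{lemma}

\begin{proof}
Integration across the gap below $W$ gives
\begin{equation}\label{eq:gap}
 |v_W|\le C\sqrt g\,|v|_1\qquad\text{for }v\in V_j,\ j=1,2,3,
\end{equation}
and hence $\gamma_0\ge c/g$. Comparison with $\zeta=(1-\dist(\cdot,W)/g)_+$ gives $\gamma_0\le C/g$. Applying \eqref{eq:cac} to $\Phi^0$ or to $1-\Phi^0$ shows that
\begin{equation}\label{eq:away}
 \|\nabla\Phi^0\|_{L^2(U)}\le C\quad\text{if $U$ has a fixed positive distance from $W$ or from $K$.}
\end{equation}
Let $\theta$ be a fixed cutoff that equals one on the loop and the eddies and vanishes near $K$. Put $\tilde\Phi=\Phi^0+\theta(1-\Phi^0)$. Then $|\tilde\Phi-\Phi^0|_1\le C$ and $\bb\cdot\nabla\tilde\Phi=0$. For $y=\Phi-\tilde\Phi$ we have $y_W=0$, so $|y|_1^2=a(\Phi^0-\tilde\Phi,y)$ by \eqref{eq:cap}. This gives $|\Phi-\Phi^0|_1\le C$. By \eqref{eq:cap} again, $\gamma=\gamma_0+|\Phi-\Phi^0|_1^2$.

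The supports of $\chi_1,\chi_2,\chi_3$ have distance at least one from $W$, so \eqref{eq:away} gives $|\chi_j\Phi|_1\le C$. The lower bound follows from Friedrichs' inequality, because $\Phi\ge c$ on the eddies.
\end{proof}

\begin{lemma}[Screening]\label{le:screen}
For $j=1,2,3$ and $w\in V_j^B$,
\[
 |\chi_jw-w_W\chi_j\Phi|_1\le Ce^{-c/g}|w|_1 .
\]
\end{lemma}

\begin{proof}
The function $u=w-w_W\Phi$ solves the homogeneous equation in $O\cap\os_j$ and vanishes on $W$ and $K_j$. By \eqref{eq:gap} and Lemma~\ref{le:pot}, $|u|_1\le C|w|_1$.

For $0\le s\le1$, let $O_s$ be the union of $U_1$ and the part of the gap below $W$ within horizontal distance $s$ of the face shared by $U_1$ and $W$. Put $e(s)=\int_{O_s}|\nabla u|^2$. Take a cutoff on $O$ that equals one on $O_s$, vanishes outside $O_{s+g}$, and has slope at most $1/g$. Its gradient is supported where $\bb=0$. By \eqref{eq:cac} and Friedrichs' inequality across the gap,
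\[
 e(s)\le g^{-2}\int_{O_{s+g}\setminus O_s}u^2\le e(s+g)-e(s).
\]
Iteration gives $\|\nabla u\|_{L^2(U_1)}\le Ce^{-c/g}|w|_1$. For $j=1$, the same argument applies to $U_2$ and the gap above $W$. Within $O$, the functions $\chi_2,\chi_3$ vanish outside $U_1$, and $\chi_1$ vanishes outside $U_1\cup U_2$. Friedrichs' inequality in these fixed domains completes the proof.
\end{proof}

Thus each subdomain effectively sees a single number, the potential of the bar. For the third subdomain, the loop determines that number.

\begin{lemma}[Transmission through the loop]\label{le:loop}
Every $w\in V_3^B$ satisfies $|w_W|\le Cg\sqrt P\,|w|_1$. Moreover,
\[
 \eta:=(E_3\Phi)_W\ge cPg .
\]
\end{lemma}

\begin{proof}
Let $\theta=(1-P\dist(\cdot,W))_+$. Let $\Theta$ be a fixed cutoff that equals one within distance $1$ of $W$ and vanishes beyond distance $2$. Then $\Theta w\in V$. By \eqref{eq:cap}, \eqref{eq:away} and Friedrichs' inequality,
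\[
 a(w,\Theta\Phi^0)=a(\Theta w,\Phi^0)+\int\nabla\Theta\cdot(\Phi^0\nabla w-w\nabla\Phi^0)=\gamma_0w_W+O(|w|_1).
\]
Since $\Theta-\theta$ vanishes on $W$, identity \eqref{eq:cac} gives $|(\Theta-\theta)\Phi^0|_1\le C\sqrt P$. Since $\nabla w=0$ on $W$,
\[
 \Big|\int\theta\Phi^0\,\bb\cdot\nabla w\Big|\le CP\|\theta\|_{L^2(O)}|w|_1\le C\sqrt P\,|w|_1 .
\]
Now $\theta\Phi^0\in V_3^0$, so $0=B(w,\theta\Phi^0)=\gamma_0w_W+O(\sqrt P\,|w|_1)$. This proves the first claim.

Let $\Psi\in V_3^0$ equal one on $W$ and solve the homogeneous equation in $O\cap\os_3$. Put $\gamma'=|\Psi|_1^2$. Then $B(\Psi,v)=\gamma'v_W$ for $v\in V_3^0$. By \eqref{eq:cap}, $\pi_3\Phi=(\gamma/\gamma')\Psi$, and
\begin{equation}\label{eq:eta}
 \eta=\frac{\gamma'-\gamma}{\gamma'},\qquad \gamma'-\gamma=|\Psi-\Phi^0|_1^2-|\Phi-\Phi^0|_1^2 .
\end{equation}
With $\zeta$ as in the proof of Lemma~\ref{le:pot}, the function $y=\Psi-\zeta$ satisfies
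\[
 |y|_1^2=-a(\zeta,y)+\int_O\zeta\,\bb\cdot\nabla y\le C\big(g^{-1/2}+Pg^{1/2}\big)|y|_1 .
\]
Hence $\gamma'\le C/g$.

Finally, take a fixed smooth function $f$ on $U_2\cap\{x_2<8\}$ that equals one on the branch of the loop from $W$ to $\Sigma$. Let it vanish on the other branch and near the lateral walls. Since $\Psi=1$ on $W$ and $\Psi=0$ on $\Sigma$, the divergence theorem gives $\int f\,\bb\cdot\nabla\Psi=-P$. Put $\vartheta=\min(1,P\dist(\cdot,W\cup\Sigma))$. Testing the equation for $\Psi$ with $f\vartheta$, we find
\[
 P\le|a(\Psi,f\vartheta)|+\Big|\int f(1-\vartheta)\,\bb\cdot\nabla\Psi\Big|\le C\sqrt P\,\|\nabla\Psi\|_{L^2(\supp f)} .
\]
By \eqref{eq:away}, $|\Psi-\Phi^0|_1\ge c\sqrt P-C$. The second claim follows from \eqref{eq:eta} and Lemma~\ref{le:pot}.
\end{proof}

\begin{lemma}[Spectrum of the reduced iteration]\label{le:red}
There are $c_1,C_1>0$ such that the following holds if $C_1Pg^2\le\tau\le c_1g$. For all $|t|\le P$, the tolerance is not a reduced local eigenvalue, and the sum $\sum_j\chi_jS_j$ is direct. There is a continuous real function $\mu(t)$ such that the spectrum of $T$ is $\{0,\mu(t)\}$, and $\mu(t)$ is an algebraically simple eigenvalue whenever it is nonzero. The range of $\mu$ contains $[-c_1P^2g,\,c_1P^2g]$.
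\end{lemma}

\begin{proof}
\emph{The coarse space.} Lemmas~\ref{le:pot}--\ref{le:loop} and the min-max principle give
\[
 \lambda_{1,1},\lambda_{2,1}\ge cg,\qquad\lambda_{1,2},\lambda_{2,2}\le Ce^{-c/g}\le CPg^2,\qquad\lambda_{3,1}\le CPg^2 .
\]
For suitable $c_1$ and $C_1$, the tolerance strictly separates the first two of these eigenvalues from the others. Hence $S=\spn\{s_1,s_2\}$, where $s_j=\chi_j\varphi_j$ and $\varphi_j$ is the leading eigenfunction on $\os_j$. Lemma~\ref{le:screen} and $\lambda_{j,1}\ge cg$ imply $|(\varphi_j)_W|\ge c\sqrt g\,|\varphi_j|_1$. We normalize $(\varphi_j)_W=1$. Since $\lambda_{j,1}$ is simple, $s_j$ is then continuous in $t$.

Write $u\approx v$ if $|u-v|_1\le Ce^{-c/g}$. As $P\le1/g$, this relation is preserved under multiplication by powers of $P$ and $1/g$. It is also preserved by the $E_j$, whose norms are at most $CP$ by the argument for \eqref{eq:crude}. Lemma~\ref{le:screen} gives
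\begin{equation}\label{eq:s}
 s_1\approx\chi_1\Phi,\qquad s_2\approx\chi_2\Phi .
\end{equation}
In particular, $s_1$ and $s_2$ are linearly independent, because $\Phi\ge c$ on the eddies and $\chi_1,\chi_2$ are linearly independent there.

\emph{The nonzero eigenvalue.} Let $Z=\chi_2V_2^B+\chi_3V_3^B$. The range of $T$ lies in $\chi_1V_1^B+Z$. Functions in that space vanish on $W_g$, and hence on $\partial\os_1$, so $E_1$ annihilates them. The range of $T^2$ therefore lies in $\spn\{s_1\}+Z$. Functions in $Z$ also vanish on $\Sigma$, so $EZ=\{0\}$. It follows that the range of $T^3$ lies in the span of $z=Ts_1$.

Put $r=Es_1\in Z$, and define $\mu=\mu(t)$ and $\mu'$ by
\[
 \pi_Sr=-\mu s_1-\mu's_2 .
\]
Then $z=r+\mu s_1+\mu's_2$, $Ez=\mu r$ and $Tz=\mu z$. If $\mu\ne0$, then $r\ne0$, and so $z\ne0$. This proves the statement about the spectrum. The function $\mu$ is continuous because $r$, $s_1$, $s_2$ and $B$ are continuous in $t$.

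\emph{The range of $\mu$.} We have $(E_2s_1)_W=0$, so $\chi_2E_2s_1\approx0$ by Lemma~\ref{le:screen}. Since $\chi_1=1$ on $\Sigma$, we also have $E_3s_1\approx E_3(\chi_1\Phi)=E_3\Phi$. Using Lemma~\ref{le:screen} once more,
\begin{equation}\label{eq:r}
 r\approx\eta\,\chi_3\Phi .
\end{equation}
Consider the continuous map
\[
 F(t)=\big(B(s_2,s_1),\ \eta^{-1}B(r,s_1)\big).
\]
By \eqref{eq:tune}, \eqref{eq:s} and \eqref{eq:r}, we have $|F(t)-\mathbf C\mathbf D(t)t|\le\frac34c_0P$ on the circle $|t|=P$. On that circle, the linear homotopy from $F$ to $t\mapsto\mathbf Ct$ therefore has modulus at least $c_0P/4$. By homotopy invariance of the Brouwer degree, $F$ attains both values $(0,\pm c_0P/8)$ in the disc.

At these parameters $B(s_2,s_1)=0$. The Galerkin condition $B(z,s_1)=0$ then becomes
\[
 \mu=-\frac{B(r,s_1)}{|s_1|_1^2}=\mp\frac{c_0P\eta}{8|s_1|_1^2}.
\]
Since $\eta\ge cPg$ and $|s_1|_1\le C$, the intermediate value theorem finishes the proof.
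\end{proof}

\subsection{Finite contrast}

We return to the actual method. The next lemma shows that the modes living in the conductors decouple from the reduced method as $\alpha\to\infty$.

\begin{lemma}[High-contrast limit]\label{le:limit}
For each $g$ there is a countable set $\Lambda_g$ with the following property. Fix $P$, $g$ and $\tau\notin\Lambda_g$ as in Lemma~\ref{le:red}, and suppose that the bound for $\|R\|_a$ in \eqref{eq:upper} is at most $1/2$. After a similarity transformation depending on $\alpha$, the operator $T$ is norm-continuous in $(\alpha^{-1/2},t)$ for large $\alpha$ and $|t|\le P$. It extends continuously to $\alpha=\infty$. There it is the direct sum of the reduced error operator and an operator of spectral radius at most $1/2$.
\end{lemma}

\begin{proof}
Constants in this proof may depend on $P$, $g$ and $\tau$.

\emph{Rescaling.} The spaces $H^1_0(\Omega)$, $H^1_D(\os_j)$ and $H^1_0(\os_j)$ contain the reduced spaces $V$, $V_j$ and $V_j^0$. In each case choose a closed complement, containing the constants if they belong to the space. Let
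\[
 q(u,u')=\int_{K\cup W}\nabla u\cdot\nabla u' .
\]
This form is coercive on each complement, modulo the constants where these occur. Indeed, the components of the conductors are separated Lipschitz sets. By the Poincar\'e and Friedrichs inequalities, we can subtract from $u$ an element of the reduced space, and possibly a constant, so that its $H^1$-norm on the conductors is at most $Cq(u,u)^{1/2}$. Extend the remainder from the conductors with a comparable norm. The extension can be chosen to preserve zero boundary values, by odd reflection, because the interfaces meet the faces of $\os_j$ orthogonally. It differs from the remainder by an element of the reduced space, which proves the claim.

Write each function as $u=v+\alpha^{-1/2}y$, with $v$ in the reduced space and $y$ in the complement. In the coordinates $(v,y)$,
\begin{align*}
 a(u,u')&=a(v,v')+q(y,y')+O(\alpha^{-1/2}),\\
 B(u,u')&=B(v,v')+q(y,y')+O(\alpha^{-1/2}),
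\end{align*}
in the norm of bilinear forms. Restriction, inclusion, extension by zero and multiplication by $\chi_j$ preserve the reduced spaces. Each therefore takes the form
\[
 (v,y)\mapsto(M_{11}v+\alpha^{-1/2}M_{12}y,\ M_{22}y)
\]
with fixed bounded operators $M_{ik}$. All these forms and maps are thus continuous in $(\alpha^{-1/2},t)$ and block diagonal at $\alpha=\infty$. Their first blocks are those of the reduced method. Their second blocks do not depend on $\bb$.

\emph{Local spaces.} By coercivity, the projections $E_j$ have the same properties. So do the orthogonal projections onto their ranges in the inner product $a(\cdot,\cdot)+a(\chi_j\cdot,\chi_j\cdot)$. This inner product remains coercive in the limit because $q(\chi_j,\chi_j)>0$. With respect to it, \eqref{eq:evp} is the eigenproblem of a compact self-adjoint operator with eigenvalues $\lambda/(1+\lambda)$. Extended by zero, this operator is norm-continuous up to $\alpha=\infty$, and its limit is again compact.

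Let $\Lambda_g$ be the set of values $\lambda$ arising from the second blocks of these limits. It is countable and independent of $\bb$. By Lemma~\ref{le:red}, $\tau$ is an eigenvalue of neither block. Hence the spectral projections onto the $S_j$ are continuous up to $\alpha=\infty$, where they are block diagonal.

\emph{Coarse space.} We check that $(w_j)\mapsto\sum_j\chi_jw_j$ is injective on the product of the limiting local spaces. For the first block, this is contained in Lemma~\ref{le:red}. For the second, suppose that $\sum_j\chi_jy_j\in V$. Each $y_j$ is harmonic in $K_j$ and vanishes on $K\cap\{\chi_j=1\}$, which has interior points. So $y_j=0$ on $K_j$. By \eqref{eq:chi}, $\chi_jy_j\in V$ for $j\ne4$, and then also for $j=4$. Thus $q(\chi_jy_j,\chi_jy_j)=0$. This forces $y_j=0$, since $y_j$ is a combination of eigenfunctions with positive eigenvalues.

It follows that $S$, and by coercivity also $\pi_S$, is continuous up to $\alpha=\infty$. The same then holds for $T=(I-\pi_S)R$. In the limit, the second block of $\pi_S$ is a $q$-orthogonal projection. The second block of $R$ has $q$-norm at most $1/2$, because \eqref{eq:upper} is uniform in $\alpha$.
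\end{proof}

\begin{theorem}[Sharpness of the contraction estimate]\label{th:sharp}
For every Cartesian decomposition in dimension $d\in\{2,3\}$, there are constants $c,C>0$ and a countable set $\Lambda$ with the following property. Let $P\ge C$, let $\tau\in(0,c/P]\setminus\Lambda$, and let $\mu_0\in\R$ satisfy
\[
 1\le|\mu_0|\le c\,P^{3/2}\sqrt\tau .
\]
Then there are a scalar two-valued diffusion coefficient and a smooth, compactly supported, divergence-free velocity with $\Pe\le P$ for which $\mu_0$ is an eigenvalue of $T$.
\end{theorem}

\begin{proof}
After adjusting the constants, it suffices to achieve $\Pe\le CP$. Let $\Lambda$ be the union of the sets $\Lambda_g$ over small dyadic $g$. Choose a dyadic $g$ with $\tau/4<C_1Pg^2\le\tau$. If $P\tau$ is small enough, then $g\le1/P$ and $\tau\le c_1g$, and the bound for $\|R\|_a$ is at most $1/2$. Hence Lemmas~\ref{le:red} and~\ref{le:limit} apply. Moreover, $P^2g$ is comparable to $P^{3/2}\sqrt\tau$, so we may assume $|\mu_0|+1\le c_1P^2g$.

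Suppose that $\mu_0\ge1$; the other sign is treated in the same way. By Lemma~\ref{le:red}, the disc $|t|\le P$ contains a segment along which $\mu(t)$ runs from $3/4$ to $\mu_0+1$ without falling below $3/4$. By Lemma~\ref{le:limit}, for large $\alpha$ and all $t$ on this segment, the spectrum of $T$ outside the disc of radius $5/8$ consists of one simple eigenvalue. It depends continuously on $t$ and lies within $1/8$ of $\mu(t)$. It is real, because the spectrum is invariant under complex conjugation. It therefore takes the value $\mu_0$.
\end{proof}

Let $\tau_{\mathrm{crit}}(P)$ be the supremum of all $\tau_0$ such that the MS-GFEM iteration converges for every initial guess, every tolerance $\tau\le\tau_0$, and all coefficients as in Section~\ref{sec:model} with $\Pe\le P$.

\begin{corollary}[Critical tolerance]\label{co:crit}
For every Cartesian decomposition in two or three dimensions and all large $P$,
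\[
 cP^{-3}\le\tau_{\mathrm{crit}}(P)\le CP^{-3}.
\]
For every sufficiently small $\tau\notin\Lambda$, there are coefficients with $\Pe\le C\tau^{-1/3}$ for which the preconditioner is singular.
\end{corollary}

\begin{proof}
The lower bound follows from Theorem~\ref{th:upper}. The other statements follow from Theorem~\ref{th:sharp} with $\mu_0=1$.
\end{proof}

\begin{remark}
All velocities in Theorem~\ref{th:sharp} are linear combinations of three fixed smooth fields, so they develop no fine structure as $P$ grows. The contrast $\alpha$, on the other hand, is chosen after $P$ and $\tau$, and we do not quantify it.
\end{remark}

\section{Breakdown for constant diffusion}\label{sec:const}

Theorem~\ref{th:sharp} uses high contrast and small tolerances. We now show that breakdown itself needs neither. Let $d=2$, $N\ge3$ and $A=I$. Until the proof of Theorem~\ref{th:const}, all objects refer to $\bb=0$.

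The operator $I-E$ is invertible. Since $E$ is compact, it suffices to consider a function with $v=Ev$, which is continuous on $\overline\Omega$. If $\max v>0$, take a maximizer $x$ with the largest first coordinate. Some $j$ with $\chi_j(x)>0$ has $E_jv(x)\ge\max v$. By the strong maximum principle, $v=\max v$ on $\partial\os_j$, which contradicts the choice of $x$. The same argument applies to $-v$.

For a tuple $w=(w_j)$ of local functions, put
\[
 Jw=\sum_j\chi_jw_j,\qquad Dw=(D_1w,D_2w)=\sum_jw_j\nabla\chi_j .
\]
By unique continuation from the sets $\{\chi_j=1\}$, the map $J$ is an isomorphism from $\mathcal S=\prod_jS_j$ onto $S$. With each $\sigma^0\in\mathcal S$ we associate
\begin{equation}\label{eq:z}
 z=(I-E)^{-1}J\sigma^0,\qquad z_j=\sigma_j^0+E_jz,\qquad\mathbf z=(z_j).
\end{equation}
Then $z=J\mathbf z$ and $z-Ez\in S$. Our aim is to make $z$ orthogonal to $S$ with respect to $B$. The next lemma shows that eddies provide enough freedom. We call the open squares in which four subdomains overlap \emph{cross squares}.

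\begin{lemma}[Nondegeneracy]\label{le:nondeg}
There is a nonzero $\sigma^0\in\mathcal S$ with the following property. If $\sigma\in\mathcal S$ and $\det(D\mathbf z,D\sigma)=0$ on all cross squares, then $\sigma=0$.
\end{lemma}

\begin{proof}
Move an interior vertex to the origin. Label the adjacent subdomains $1,2,3,4$ clockwise, starting at the upper right. With $X=(x_1+\delta)/2\delta$ and $Y=(x_2+\delta)/2\delta$, we have on the cross square
\begin{align*}
 2\delta D_1w&=(1-Y)(w_2-w_3)+Y(w_1-w_4),\\
 2\delta D_2w&=(1-X)(w_4-w_3)+X(w_1-w_2).
\end{align*}
For harmonic $w_j$, we use these formulas to extend $Dw$ analytically to $Q=(-\delta^*,\delta^*)^2$. If $D_1w\equiv0$, then the harmonic function $\ell=w_2-w_3-w_1+w_4$ satisfies
\begin{equation}\label{eq:ell}
 w_2-w_3=Y\ell,\qquad w_1-w_4=(Y-1)\ell .
\end{equation}
Since $Y\ell$ is harmonic too, $\partial_2\ell=0$, and $\ell$ is an affine function of $x_1$. By analytic continuation, the two identities hold on all of $\os_2\cap\os_3$ and $\os_1\cap\os_4$, respectively.

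\emph{Choice of $\sigma^0$.} As $N\ge3$, one of the four subdomains is interior. After reflections we may assume that it is the first. Let $\Sigma'$ be the open top side of $Q$. We require that
\begin{equation}\label{eq:generic}
 z_1-z_4\not\equiv0\ \text{ on }\Sigma',\qquad D_1\mathbf z\not\equiv0 .
\end{equation}
Both conditions hold if $\sigma_1^0=1$ and all other components vanish. Indeed, at the corner $(-\delta^*,\delta^*)$ we then have $z_1=1+z$ and $z_4=z$, which gives the first condition by continuity. On $\Sigma'$ we have $z_2=z_3=z$ and $Y\ne0$. So $D_1\mathbf z\equiv0$ would force $\ell=0$ and $z_1=z_4$ by \eqref{eq:ell}, a contradiction.

Each condition in \eqref{eq:generic} therefore fails only on a proper subspace of $\mathcal S$. We choose $\sigma^0$ outside these subspaces, for all vertices at once.

\emph{The determinant condition forces $D\sigma\equiv0$.} For $j=2,3$, every eigenfunction $\varphi\in S_j$ extends analytically across $\Sigma'\subset\partial\os_j$. This is clear for constants. Otherwise, let $y\in H^1_0(\os_j)$ solve $a(y,v)=a(\chi_j\varphi,\chi_jv)$ for all $v\in H^1_0(\os_j)$. Together with \eqref{eq:evp}, this gives
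\[
 a(\lambda\varphi+y,v)=a(\chi_j\varphi,\chi_jv)\qquad\text{for all }v\in H^1_D(\os_j).
\]
Near $\Sigma'$ we have $\chi_j=0$. There $y$ is harmonic with zero Dirichlet data, and $\lambda\varphi+y$ is harmonic with zero Neumann data. Both extend by reflection.

The function $E_2z-E_3z$ vanishes on $\Sigma'$ and also extends by reflection. Consequently, $D_1\sigma$, $D_2\sigma$ and $D_1\mathbf z$ are analytic across $\Sigma'$. The function $D_2\mathbf z$ is continuous up to $\Sigma'$, but behaves differently. On $\Sigma'$ we have $E_2z=E_3z=z_4+\chi_1(z_1-z_4)$. Hence, on $\Sigma'$,
\[
 2\delta D_2\mathbf z=-\chi_1(z_1-z_4)+\text{an analytic function}.
\]
The first term vanishes for $x_1<-\delta$, but not identically, by \eqref{eq:generic}. So $fD_2\mathbf z$ is not analytic on $\Sigma'$ for any analytic $f\not\equiv0$ on $\Sigma'$.

Suppose that $D_1\mathbf z\,D_2\sigma=D_2\mathbf z\,D_1\sigma$ on the cross square, and hence on $Q$. If $D_1\sigma\not\equiv0$, write $D_1\sigma=(x_2-\delta^*)^kf$, with $f$ analytic near $\Sigma'$ and $f\not\equiv0$ on $\Sigma'$. The quotient $D_1\mathbf z\,D_2\sigma/(x_2-\delta^*)^k=fD_2\mathbf z$ stays locally bounded as $\Sigma'$ is approached from $Q$. It is therefore analytic across $\Sigma'$, a contradiction. Thus $D_1\sigma\equiv0$. The second condition in \eqref{eq:generic} then gives $D_2\sigma\equiv0$.

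\emph{Conclusion.} We now use the unreflected labeling at every vertex. At a vertex in the lowest row, $\sigma_2-\sigma_3$ vanishes on the bottom side of $\Omega$, where $Y\ne0$. By \eqref{eq:ell}, $\sigma_2=\sigma_3$ and $\sigma_1=\sigma_4$. The upper pair at this vertex is the lower pair at the next vertex above it. By induction, all horizontal neighbors agree. The same argument with $D_2\sigma$ treats vertical neighbors. So the $\sigma_j$ are restrictions of a single harmonic function that vanishes on $\partial\Omega$, and $\sigma=0$.
\end{proof}

\begin{theorem}[Breakdown at a prescribed tolerance]\label{th:const}
Consider a Cartesian decomposition of the unit square with $N\ge3$, and let $A=I$. Let $\tau>0$ be any tolerance that is not an eigenvalue of one of the problems \eqref{eq:evp} for $\bb=0$. Then there is a smooth, compactly supported, divergence-free velocity for which the preconditioner with tolerance $\tau$ is singular.
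\end{theorem}

\begin{proof}
Take $\sigma^0$ from Lemma~\ref{le:nondeg} and a basis $\sigma^1,\dots,\sigma^n$ of $\mathcal S$. The functions $\det(D\mathbf z,D\sigma^k)$ are linearly independent on the union of the cross squares. Hence that union contains points $p_1,\dots,p_n$ for which the matrix
\[
 \mathbf M=\big(\det(D\mathbf z,D\sigma^k)(p_m)\big)_{k,m=1}^n
\]
is invertible. We use the velocity $\bb_t$ from \eqref{eq:eddy} and mark the corresponding objects by the argument $t$.

By Lemma~\ref{le:inv} and interior estimates for harmonic functions, $E_j(t)\to E_j$ in operator norm as $\varepsilon\to0$, uniformly in $t$. The forms in \eqref{eq:evp} do not depend on the velocity, and $\tau$ is not an eigenvalue in the limit. So $\Pi_j(t)E_j(t)$ converges as well, and so does $(I-E(t))^{-1}$. For small $\varepsilon$, these operators are continuous in $t$.

Put $\sigma_j^k(t)=\Pi_j(t)E_j(t)\sigma_j^k$ for $k=0,\dots,n$, and define $z(t)$ and $z_j(t)$ as in \eqref{eq:z}. All these functions converge in $H^1$ to their counterparts for $\bb=0$. For small $\varepsilon$ we thus have $z(t)\ne0$, and the functions $J\sigma^k(t)$ with $k\ge1$ form a basis of $S(t)$.

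Apply \eqref{eq:prod} to each term $B(\chi_iz_i(t),\chi_j\sigma_j^k(t))$. The first integral converges to $a(\chi_iz_i,\chi_j\sigma_j^k)$, and the second is described by Lemma~\ref{le:vis}. Since
\[
 \sum_{i,j}z_i\sigma_j^k\{\chi_i,\chi_j\}=\det(D\mathbf z,D\sigma^k),
\]
we obtain
\[
 B\big(z(t),J\sigma^k(t)\big)\longrightarrow a(z,J\sigma^k)+(\mathbf Mt)_k,\qquad k=1,\dots,n,
\]
uniformly for bounded $t$. The limit is an invertible affine map of $t$. By Brouwer's theorem, for small $\varepsilon$ there is a $t$ at which all $n$ left-hand sides vanish.

For this velocity we have $\pi_Sz(t)=0$ and $z(t)-Ez(t)\in S$. Therefore
\[
 Tz(t)=(I-\pi_S)Ez(t)=(I-\pi_S)z(t)=z(t).\qedhere
\]
\end{proof}

\section{Conclusions}

For divergence-free velocities and unrestricted diffusion contrast, the continuous MS-GFEM iteration on a Cartesian decomposition is guaranteed to converge for tolerances up to the order $\Pe^{-3}$, and no further. In the contraction factor $\Pe^{3/2}\sqrt\tau$, half a power of the P\'eclet number comes from the local solves and a full power from the Galerkin coarse solve. Both losses occur in a single eigenvector, so a different choice of norm cannot remove them. Even for constant diffusion in the plane, no fixed tolerance outside a countable set is safe for all smooth incompressible flows.

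These are worst-case statements. The flows are fitted to the decomposition and to the tolerance, so there is no conflict with the experiments in \cite{HBS}. The examples do show that a proof of the observed robustness has to restrict the coefficients or modify the method. We have not determined the critical tolerance for bounded contrast, where Theorem~\ref{th:const} gives no rate. Nor have we analyzed discretizations, in which numerical diffusion may limit the effects described here.

\end{document}
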